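# Learning by Imitation in the Poisson LUPI Game: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem for the Poisson lowest unique positive integer (LUPI) game stated by Mohlin, Östling and Wang (2012). The replicator dynamic converges to the unique Nash equilibrium from every interior state. The stochastic process in which players choose numbers in proportion to their positive initial attractions plus past wins converges to it almost surely. If every number also receives a small fixed reinforcement $c>0$ in each round, the process converges almost surely to a different point, which tends to the equilibrium as $c\to0$. All of this follows from one telescoping sum and one supermartingale. The original argument relied on strict stability of the game, which we show can fail.

JEL CLASSIFICATION: C72, C73.
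KEYWORDS: Learning; Imitation; Replicator dynamic; Lyapunov function; Poisson game; Mixed equilibrium.

## 1 Introduction

When only winners are observed, copying them is one of the few ways to learn. Whether this leads a population to equilibrium is unclear in games where a strategy stops working once it becomes popular. The LUPI game, in which the prize goes to the lowest number chosen by exactly one player, is such a game.

Mohlin, Östling and Wang (2012), henceforth MÖW, model learning in this game by *global proportional imitation* (GPI). Their main theoretical result, Proposition 8, concerns a Poisson number of players, a proportional choice rule, and no reinforcement of neighboring numbers. It states that the associated replicator dynamic converges to the unique equilibrium from every interior state, and that the stochastic process converges to it almost surely.

In this paper we prove that result by an elementary argument. Both the sum and the difference of the probabilities that there is no winner up to $k-1$ and up to $k$ are simple multiples of the payoff to $k$. Multiplying the two gives a difference of squares, which telescopes and yields a Lyapunov function. Adding a multiple of the reciprocals of the attractions turns this function into a supermartingale.

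One point of interpretation matters. MÖW add a constant $c>0$ to reinforcements so that stochastic approximation theory applies, and they set it aside before stating their result. We need no such constant, and prove exact convergence at $c=0$ (Proposition 1). The same holds for every $c\ge0$ under their second reinforcement rule. Under their first rule, with $c>0$ small and fixed, convergence to the exact equilibrium is false. The process then converges to a point that approaches the equilibrium as $c\to0$ (Proposition 2).

The argument in MÖW's preliminary draft has four parts: a spectral proof that the game is strictly stable in the sense of Hofbauer and Sandholm (2009), the relative entropy function, the limit set theory of Benaïm (1999), and an adaptation of a nonconvergence theorem of Hopkins and Posch (2005). We use none of these. The first part cannot be repaired, because the game is not stable at the parameters of the Swedish lottery that MÖW study (Appendix A). Apart from calculus, we use only the almost sure convergence of nonnegative supermartingales, the strong law of large numbers and, for Proposition 2, Brouwer's fixed point theorem.

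The equilibrium is due to Östling, Wang, Chou and Camerer (2011). Pigolotti et al. (2012) use a telescoping sum to normalize it when the strategy set is infinite, and they observe convergence of the replicator dynamic numerically. Mohlin, Östling and Wang (2020) is the published successor of MÖW. As we recall it, that paper studies the rest point of the perturbed dynamic and nonconvergence to the boundary, and supports global convergence by simulation. We have not been able to check its full text. We know of no earlier valid proof of global convergence.

Two general ideas are borrowed. Building a Lyapunov function for a feedback loop by adding one integral per stage comes from the theory of dissipative systems (Willems, 1972; Arcak and Sontag, 2007). The stochastic step follows the pattern of Robbins and Siegmund (1971), and martingale arguments applied directly to attractions appear in Beggs (2005). Our contribution is the inequality in Lemma 2 and the resulting Lyapunov function.

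## 2 The LUPI Game

The number of players is Poisson with mean $n>0$. Each player picks a number in $\{1,\dots,K\}$, where $K\ge2$. The player with the lowest unique number earns 1 and all others earn 0.

Let $p$ be the population average strategy, a point of the simplex $\Delta$, and put $x=np$. We refer to both $p$ and $x$ as the *state*. The numbers $X_1,\dots,X_K$ of players picking $1,\dots,K$ are independent Poisson variables with means $x_1,\dots,x_K$. The probability that none of $1,\dots,k$ wins, and the expected payoff to $k$, are

$$
Q_k=\prod_{i=1}^{k}\left(1-x_ie^{-x_i}\right),\qquad \pi_k=e^{-x_k}Q_{k-1},
$$

with $Q_0=1$. Number $k$ wins with probability $x_k\pi_k$. Note that

$$
Q_{k-1}=e^{x_k}\pi_k,\qquad Q_k=(e^{x_k}-x_k)\pi_k. \tag{1}
$$

Write $\bar\pi=\sum_kp_k\pi_k$ for the average payoff and $f_k=\pi_k/\bar\pi$ for the relative payoff, so that $\sum_kx_kf_k=n$. Payoffs are smooth and positive on the compact set $\Delta$. We can therefore fix $\mu>0$ with $\pi_k\ge\mu$ for all $k$ at all states.

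### 2.1 Equilibrium

We include a proof of the following known result (Östling et al., 2011) for completeness.

**Lemma 1** *There is a unique Nash equilibrium $p^*$, and $p_1^*>\dots>p_K^*>0$.*

**Proof.** By (1), $\pi_{k+1}/\pi_k=(e^{x_k}-x_k)e^{-x_{k+1}}$. If exactly one of $x_k,x_{k+1}$ is zero, the unused number therefore earns strictly more than the used one. So the equilibria are exactly the interior states with equal payoffs, that is, those with

$$
x_{k+1}=\log(e^{x_k}-x_k)\quad\text{for all }k<K.
$$

The map $y\mapsto\log(e^y-y)$ is continuous and strictly increasing on $[0,\infty)$, and its value lies in $(0,y)$ for $y>0$. Under this recursion, $\sum_kx_k$ increases continuously and strictly from $0$ to $\infty$ with $x_1$. Hence it equals $n$ exactly once. Q.E.D.

### 2.2 A Payoff Inequality

Let $h(y)=2e^y-y$. For $y\ge0$ we have $h(y)\ge y$ and $h'(y)\ge1$. Fix an interior reference state $\hat x$, and let hats denote values at $\hat x$. The main case is $\hat x=x^*$, where every $\hat f_k=1$. Define

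$$
\psi_k(y)=\hat f_k\Big[(y-\hat x_k)\,h(y)+y\,\big(h(y)-h(\hat x_k)\big)\Big].
$$

This function is smooth on $[0,n]$ and has the sign of $y-\hat x_k$.

**Lemma 2** *At every state $x$,*

$$
\sum_k\psi_k(x_k)\,(f_k-\hat f_k)\le-\sum_k\hat f_k^{\,2}\,(x_k-\hat x_k)^2 .
$$

**Proof.** Put $d_k=Q_k(x)/\bar\pi(x)-Q_k(\hat x)/\bar\pi(\hat x)$, $s_k=f_k-\hat f_k$ and $h_k=h(x_k)$. By (1),

$$
\begin{aligned}
d_{k-1}-d_k&=x_kf_k-\hat x_k\hat f_k=\hat f_k(x_k-\hat x_k)+x_ks_k,\\
d_{k-1}+d_k&=h_kf_k-\hat h_k\hat f_k=\hat f_k(h_k-\hat h_k)+h_ks_k .
\end{aligned}
$$

Summing the first line over $k$ gives $d_0-d_K=n-n=0$. Multiplying the two lines and then summing gives

$$
0=d_0^2-d_K^2=\sum_k\Big[\hat f_k^{\,2}(x_k-\hat x_k)(h_k-\hat h_k)+\psi_k(x_k)s_k+x_kh_ks_k^2\Big].
$$

The first term in brackets is at least $\hat f_k^{\,2}(x_k-\hat x_k)^2$, and the last is nonnegative. Q.E.D.

## 3 Learning Theory

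### 3.1 Global Proportional Imitation (GPI)

Each number has an attraction $A_k(t)$, with $A_k(0)>0$ given. All individuals start from the same attractions; Appendix B removes this assumption. In round $t=0,1,\dots$ the game is played with a fresh draw of players. The choice rule and the updating rule are

$$
p_k(t)=\frac{A_k(t)}{S(t)},\qquad S(t)=\sum_jA_j(t),\qquad A_k(t+1)=A_k(t)+r_k(t).
$$

For a constant $c\ge0$, MÖW's two reinforcement rules are

$$
\text{GPI-A:}\quad r_k=\mathbf 1\{k\text{ wins}\}+c,\qquad\qquad
\text{GPI-B:}\quad r_k=X_k\big(\mathbf 1\{k\text{ wins}\}+c\big).
$$

They coincide when $c=0$. Their expectations are $x_k\pi_k+c$ and $x_k(\pi_k+c)$, respectively.

Put $\alpha_k=r_k/A_k$ and $\beta=\sum_jr_j/S=\sum_jp_j\alpha_j$. Then

$$
x_k(t+1)=x_k(t)\,\frac{1+\alpha_k}{1+\beta}. \tag{2}
$$

Let $\mathbb E_t$ denote expectation given the history before round $t$. From the expected reinforcements,

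$$
\mathbb E_t[\alpha_k-\beta]=\frac{g_k(x(t))}{S(t)},\qquad
g_k=\begin{cases}n(\pi_k-\bar\pi)+c\,(1/p_k-K)&\text{under GPI-A},\\ n(\pi_k-\bar\pi)&\text{under GPI-B}.\end{cases} \tag{3}
$$

The *deterministic GPI dynamic* is $\dot p_k=p_kg_k$. Its interior solutions stay interior, since $g_k$ is bounded below. When $c=0$, and always under GPI-B, it is the replicator dynamic

$$
\dot p_k=np_k(\pi_k-\bar\pi). \tag{4}
$$

Below, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes nonrandom constants that do not depend on $t$ and may change from line to line. We need two facts about step sizes.

**Lemma 3** *Under either rule, $\sum_t1/S(t)=\infty$ almost surely, and*

$$
\mathbb E_t[\alpha_k^2]\le C\,\mathbb E_t\left[\frac1{A_k(t)}-\frac1{A_k(t+1)}\right].
$$

**Proof.** A round with $N$ players adds at most $1+Kc+cN$ to $S$. By the strong law, $S(t)=O(t)$ almost surely, which proves the first claim.

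Next, $\mathbb E_t[r_k^2]\le C\,\mathbb E_t[\min(r_k,1)]$. Under GPI-A this holds because $r_k\le1+c$. Under GPI-B it holds because $\mathbb E_t[r_k^2]\le(1+c)^2(1+n)x_k$, while $\mathbb E_t[\min(r_k,1)]\ge x_k\pi_k\ge\mu x_k$. The second claim now follows from

$$
\frac1{A_k}-\frac1{A_k+r_k}\ge\frac{\min(r_k,1)}{A_k(A_k+1)}\ge\frac{\min(r_k,1)}{(1+1/A_k(0))\,A_k^2}.
$$

Q.E.D.

### 3.2 A Lyapunov Function for GPI

For interior $x$ define

$$
V(x)=\sum_k\int_{\hat x_k}^{x_k}\frac{\psi_k(y)}{y}\,dy .
$$

Since $h(y)\ge y$ and $h'\ge1$, we have $|\psi_k(y)|/y\ge2\hat f_k|y-\hat x_k|$. Therefore

$$
V(x)\ge\sum_k\hat f_k(x_k-\hat x_k)^2 .
$$

Also, $V$ is continuous and $V(\hat x)=0$. Thus $V(x)\to0$ if and only if $x\to\hat x$.

**Lemma 4** *Suppose that, for some $\delta>0$ and all interior $x$,*

$$
\sum_k\psi_k(x_k)\,g_k(x)\le-\delta\|x-\hat x\|^2. \tag{5}
$$

*Then every interior solution of the deterministic GPI dynamic converges to $\hat x$, and the stochastic GPI process converges to $\hat x$ almost surely.*

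**Proof.** Along an interior solution, $\dot V$ is the left side of (5). So $V$ converges and $\int_0^\infty\|x-\hat x\|^2dt<\infty$. Hence $x\to\hat x$ along some sequence of times, which forces the limit of $V$ to be zero. This proves the first claim.

For the stochastic process, regard the $k$th term of $V$ as a function of $\log x_k$. Its first two derivatives are $\psi_k(x_k)$ and $x_k\psi_k'(x_k)$, and both are bounded for $0<x_k\le n$. By (2), the increment of $\log x_k$ is $\log(1+\alpha_k)-\log(1+\beta)$. Since $0\le\alpha_k,\beta\le\|\alpha\|$, this increment is at most $\|\alpha\|$ in absolute value, and it differs from $\alpha_k-\beta$ by at most $\|\alpha\|^2$. Taylor's formula gives

$$
V(x(t+1))-V(x(t))\le\sum_k\psi_k(x_k(t))(\alpha_k-\beta)+C\|\alpha\|^2 .
$$

Taking expectations and using (3) and (5),

$$
\mathbb E_t[V(x(t+1))]\le V(x(t))-\frac{\delta\|x(t)-\hat x\|^2}{S(t)}+C\,\mathbb E_t\|\alpha\|^2. \tag{6}
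$$

By Lemma 3, for a large enough constant $M$ the nonnegative process

$$
Z(t)=V(x(t))+M\sum_k\frac1{A_k(t)}
$$

satisfies

$$
\mathbb E_t[Z(t+1)]\le Z(t)-\frac{\delta\|x(t)-\hat x\|^2}{S(t)}. \tag{7}
$$

Thus $Z$ is a nonnegative supermartingale and has a finite limit almost surely. Each $1/A_k(t)$ is nonincreasing, so $V(x(t))$ also converges almost surely.

Taking expectations in (7) and summing shows that $\sum_t\|x(t)-\hat x\|^2/S(t)$ has finite mean, so it is finite almost surely. Since $\sum_t1/S(t)=\infty$, almost surely $x(t)\to\hat x$ along a subsequence. Again the limit of $V$ must be zero. Q.E.D.

### 3.3 Convergence of GPI in the Poisson LUPI Game

We can now prove Proposition 8 of MÖW.

**Proposition 1** *Let $n>0$ and $K\ge2$. The replicator dynamic (4) converges to the unique Nash equilibrium $p^*$ from every interior initial condition. For any positive initial attractions, the stochastic process converges to $p^*$ almost surely, under GPI-A with $c=0$ and under GPI-B with any $c\ge0$.*

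**Proof.** Take $\hat x=x^*$, so that $\hat f_k=1$. In all these cases $g_k=n\bar\pi(f_k-1)$. Lemma 2 gives (5) with $\delta=n\mu$, and Lemma 4 applies. Q.E.D.

### 3.4 A Small Positive Constant

Under GPI-A a positive $c$ moves the rest point. The same proof works once we move the reference state with it.

**Proposition 2** *For each $n>0$ and $K\ge2$ there is $\bar c>0$ with the following property. For $0<c<\bar c$ there is an interior state $p^c$ such that, under GPI-A, every interior solution of the deterministic dynamic converges to $p^c$, and the stochastic process converges to $p^c$ almost surely from any positive initial attractions. Moreover, $p^c\ne p^*$, and $p^c\to p^*$ as $c\to0$.*

**Proof.** For $c>0$, the map with components $(x_k\pi_k+c)/(n\bar\pi+Kc)$ sends $\Delta$ continuously into its interior. By Brouwer's theorem it has a fixed point $p^c$, and the fixed point equation says that $g(p^c)=0$. Since $p^*$ is not uniform, $g(p^*)\ne0$, so $p^c\neq p^*$.

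At $p^c$ we have $\pi_k\le\bar\pi+Kc/n$ for all $k$. Every limit point of $p^c$ as $c\to0$ is therefore an equilibrium, and $p^c\to p^*$ by Lemma 1.

Take $\hat x=np^c$. Then $\varepsilon=\max_k|\hat f_k-1|$ tends to zero with $c$, and we may assume $\varepsilon\le1/2$. Subtracting $g_k(\hat x)=0$ from $g_k(x)$ gives

$$
g_k(x)=n\bar\pi(x)\,(f_k-\hat f_k)+c\left(\frac1{p_k}-\frac1{\hat p_k}\right)+n\big(\bar\pi(x)-\bar\pi(\hat x)\big)(\hat f_k-1).
$$

Multiply by $\psi_k(x_k)$ and sum over $k$. The three terms contribute as follows.

- The first gives at most $-(n\mu/4)\|x-\hat x\|^2$, by Lemma 2.
- The second gives at most zero, since $\psi_k(x_k)$ has the sign of $p_k-\hat p_k$.
- The third gives at most $L\varepsilon\|x-\hat x\|^2$, with $L$ depending only on $n$ and $K$. This is because $\psi_k(\hat x_k)=0$, and $\psi_k$ and $\bar\pi$ have Lipschitz constants bounded in terms of $n$ and $K$.

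So (5) holds for all small $c$, and Lemma 4 applies. Q.E.D.

## 4 Concluding Discussion

Proportional imitation of winners leads to equilibrium in the Poisson LUPI game, even though the game need not be stable. Lemma 2 shows why. The stability inequality is recovered when payoffs are divided by their average and the deviations $x_k-\hat x_k$ are replaced by $\psi_k(x_k)$.

The proof uses the product form of Poisson payoffs. We make no claim about a fixed number of players, similarity-based imitation, nonproportional choice rules, or GPI-A with large $c$.

## Appendix A: Failure of Strict Stability

This appendix is not used in the proofs above. A game is *stable* if $(p-q)'(\pi(p)-\pi(q))\le0$ for all states $p,q$. It is *strictly stable* if the inequality is strict whenever $p\ne q$.

MÖW derive strict stability from their Lemma 1, which says that a real matrix with distinct negative eigenvalues is negative definite. This can fail for nonsymmetric matrices. For example,

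$$
B=\begin{pmatrix}-1&0\\4&-2\end{pmatrix},\qquad v=(1,1)'\qquad\text{give}\qquad v'Bv=1 .
$$

The conclusion also fails, at the parameters of the field game.

**Proposition 3** *The Poisson LUPI game with $n=53783$ and $K=99999$ is not stable.*

**Proof.** Let $m=5000$. Take $x_k=10$ for $k\le m$, $x_{m+2}=3783$, and $x_k=0$ otherwise. Take $v_k=1$ for $k\le m+1$, $v_{m+2}=-(m+1)$, and $v_k=0$ otherwise. Then $x+\eta v$ is a state for small $\eta>0$. With $z(y)=(y-1)/(e^y-y)$,

$$
\frac{d}{d\eta}\,v'\pi(x+\eta v)\Big|_{\eta=0}=\sum_kv_k\pi_k\Big(-v_k+\sum_{j<k}z(x_j)v_j\Big).
$$

Here $Q_m=(1-10e^{-10})^{5000}\approx0.103$ and $m\,z(10)\approx2.04$. The terms of the sum are bounded as follows.

- The terms with $k\le m$ add up to at least $-\sum_{k\le m}\pi_k=-(1-Q_m)/10>-0.09$.
- Term $m+1$ equals $Q_m(m\,z(10)-1)>0.1$.
- Term $m+2$ is less than $10^8e^{-3783}$ in absolute value, and later terms vanish.

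The derivative is therefore positive, so $x$ and $x+\eta v$ violate stability for small $\eta>0$. Q.E.D.

## Appendix B: Heterogeneous Initial Attractions

Suppose that individuals $i$ have different positive initial attractions, with totals $S^i(0)$ in some interval $[a,b]\subset(0,\infty)$. This is automatic in a finite population.

**Proposition 4** *The stochastic conclusions of Propositions 1 and 2 then hold for every individual's strategy and for the population average strategy.*

**Proof.** Let $A_k$ and $S$ be the population averages of $A_k^i$ and $S^i$, and put $p_k=A_k/S$. Everyone receives the same reinforcements, so (2) still holds. Play is now governed by $\tilde p$, where $\tilde p_k$ is the average of $A_k^i/S^i$. The proof of Lemma 3 applies with expectations evaluated at $\tilde p$.

Since $|S^i-S|\le b$ and $S^i\ge(a/b)S$, we have $|\tilde p_k-p_k|\le Cp_k/S$. Evaluating the expected reinforcement of $k$ at $\tilde p$ instead of $p$ thus changes it by at most $Cp_k/S$. So (3) holds up to an error of at most $C/S^2$.

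In each round some number wins with conditional probability at least $n\mu$, and in that event $\|\alpha\|\ge1/S$. Hence $1/S^2\le\mathbb E_t\|\alpha\|^2/(n\mu)$. The error is therefore absorbed by the last term of (6), and $p(t)$ converges as before.

The same lower bound on the probability of a winner gives $S(t)\to\infty$ almost surely. Every individual's strategy is within $C/S(t)$ of $p(t)$, so it has the same limit. Q.E.D.
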